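\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\DS}{\operatorname{DS}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\sm}{\operatorname{sum}}
\newcommand{\DRs}{\mathrm{DR}^\star}
\newcommand{\GWs}{\mathrm{GW}^\star}
\newcommand{\cV}{\mathcal{V}}

\title{Neighbor Embeddings as Gromov-Wasserstein Projections:\\
A Sharp Factor Two and Exactness for Arbitrary Inputs}
\author{Claude}
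\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Assel et al.\ showed that a neighbor embedding problem has the same value as its Gromov-Wasserstein (GW) relaxation when the input affinity and the logarithm of the output kernel are both conditionally positive definite. They asked whether these hypotheses can be weakened. We prove that for their class of kernels and \emph{every} symmetric nonnegative input, the two values are within a factor two. This constant is optimal, and our bound reduces to their equality when the input is conditionally positive definite. Without that hypothesis, equality can fail for the t-SNE output model, but we show that it always holds for SNEkhorn and for softmax similarities. Finally, under scalar or row normalization, a factor $(3+\sqrt5)/2$ holds with no definiteness hypothesis on either side.
\end{abstract}

\section{Introduction}

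Neighbor embeddings are among the most widely used tools for dimensionality reduction (DR). Methods such as SNE \citep{sne}, t-SNE \citep{tsne} and SNEkhorn \citep{snekhorn} describe a dataset by an affinity matrix. They then look for low-dimensional points whose own affinity matrix is close to it in Kullback-Leibler (KL) divergence.

\textbf{Embeddings and transport.} In these methods each sample is tied to one embedded point. If a sample may instead spread its mass over several points, the objective becomes a Gromov-Wasserstein (GW) discrepancy \citep{memoli,peyre}. The distributional reduction framework of \citet{distr} rests on a theorem stating that this relaxation leaves the optimal value unchanged. For spectral methods their theorem is unconditional. For neighbor embeddings it requires the input affinity and the logarithm of the output kernel to be conditionally positive definite (CPD).

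\textbf{The limits of concavity.} The hypothesis on the input is restrictive. A nonzero affinity with zero diagonal, such as that of t-SNE, is never CPD. The affinity of SNEkhorn was only observed to be CPD in experiments. Moreover, the known proof uses concavity of the GW objective, and a characterization of \citet{vayer} shows that, outside degenerate cases, concavity fails for these kernels whenever the input is not CPD. \citet{distr} left the case of weaker hypotheses open. We thus ask: \emph{how much can the GW relaxation lose when it is not concave?}

\textbf{Contributions.} Let $\DRs$ be the optimal neighbor embedding loss and $\GWs\le\DRs$ the value of its relaxation. Our main result is that $\DRs\le2\,\GWs$ for all symmetric inputs and all the output models of \citet{distr}, and that the constant $2$ is optimal. The bound has a refined form that contains their equality. We also remove the CPD hypothesis at no cost for SNEkhorn, and we treat kernels with no definiteness property. Table~\ref{tab} summarizes these results, which hold for any sample size and embedding dimension.

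\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Input & Output model & Conclusion & Reference\\
\midrule
CPD & log-CPD kernel, any scaling & $\DRs=\GWs$ & \citet{distr}\\
\midrule
symmetric & log-CPD kernel, any scaling & $\DRs\le2\,\GWs$, sharp & Theorems \ref{thm:main}, \ref{thm:sharp}\\
doubly stochastic & Gaussian kernel, Sinkhorn scaling & $\DRs=\GWs$ & Theorem \ref{thm:exact}\\
arbitrary & softmax of inner products & $\DRs=\GWs$ & Theorem \ref{thm:exact}\\
arbitrary & peaked kernel, scalar or row scaling & $\DRs\le2.62\,\GWs$ & Theorem \ref{thm:general}\\
\bottomrule
\end{tabular}
\caption{Summary of results. In the last two rows the input is normalized in the same way as the output. A kernel is peaked if $\kappa(z,z')\le\kappa(z,z)$.}
\label{tab}
\end{table}

\textbf{Outline.} Section~\ref{sec:back} sets up the two problems. Section~\ref{sec:input} removes the hypothesis on the input, and Section~\ref{sec:kernel} removes the one on the kernel. Complete proofs are in the appendix.

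\textbf{Notations.} The functions $\exp$, $\log$, $\cosh$, $\sinh$ and the product $\odot$ act entrywise on matrices. We write $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$, $\|A\|_F^2=\langle A,A\rangle$ and $\sm(A)=\sum_{ij}A_{ij}$. The set of $N\times N$ doubly stochastic matrices is $\DS$, and PSD stands for positive semi-definite. A matrix $A$ is CPD if it is symmetric and $x^\top Ax\ge0$ whenever $x^\top\one=0$. We set $0\log0=0$.

\section{Background on Neighbor Embeddings and Optimal Transport}\label{sec:back}

\subsection{Neighbor Embedding Models}\label{sec:models}

Throughout, $P\in\R_+^{N\times N}$ is the input affinity, denoted $C_X(X)$ by \citet{distr}, and $m=\sm(P)>0$ is its mass. An \emph{output model} assigns a matrix $C_Z(Z)\in\R_{>0}^{N\times N}$ to each embedding $Z=(z_1,\dots,z_N)^\top\in\R^{N\times d}$. With $L(p,q)=p\log(p/q)-p+q\ge0$ and $\KL(P|Q)=\sum_{ij}L(P_{ij},Q_{ij})$, the neighbor embedding problem is
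\begin{equation}\label{eq:DR}\tag{DR}
\DRs=\inf_Z\ \KL\big(P\,|\,C_Z(Z)\big).
\end{equation}
As in the theorem that we extend, the diagonal of $C_Z(Z)$ is kept. The input may have zeros anywhere.

\textbf{Kernels and normalizations.} The usual models start from a positive kernel $\kappa$ and the matrix $K_Z=(\kappa(z_i,z_j))_{ij}$. The \emph{unnormalized} model is $C_Z(Z)=K_Z$, and the \emph{scalar} normalization is $mK_Z/\sm(K_Z)$. The \emph{row} normalization rescales each row of $K_Z$ to sum to one. The \emph{Sinkhorn} normalization rescales rows and columns to obtain a doubly stochastic matrix \citep{sinkhorn}. Whenever we speak of the row or Sinkhorn normalization, $P$ is taken to be row stochastic or doubly stochastic, respectively.

\textbf{Log-CPD models.} We call an output model \emph{log-CPD} if $C_Z(\Pi Z)=\Pi C_Z(Z)\Pi^\top$ for all permutation matrices $\Pi$ and, for all $Z$,
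\begin{equation}\label{eq:model}
C_Z(Z)=\diag(\alpha_Z)\,K_Z\,\diag(\beta_Z),\qquad \alpha_Z,\beta_Z\in\R^N_{>0},\qquad \log K_Z\text{ is CPD}.
\end{equation}
Here the scalings are arbitrary and need not match any normalization of $P$.

\begin{remark}\label{rem:student}
By a classical result of Schoenberg, $\log K_Z$ is CPD for $\kappa(z,z')=\exp(-g(\|z-z'\|^2))$ whenever $g$ is a Bernstein function \citep{berg,schilling}. The choice $g(s)=s$ gives the Gaussian kernel. The choice $g(s)=\log(1+s)=\int_0^\infty(1-e^{-ts})e^{-t}t^{-1}dt$ gives the Student kernel of t-SNE, which therefore belongs to the class, although \citet{distr} state otherwise.
\end{remark}

\subsection{The Gromov-Wasserstein Relaxation}

For a positive matrix $Q$ and $T\in\DS$, let
\begin{equation}\label{eq:GW}\tag{GW}
E(P,Q,T)=\sum_{ijkl}L(P_{ij},Q_{kl})\,T_{ik}T_{jl},\qquad
\GWs=\inf_Z\min_{T\in\DS}E\big(P,C_Z(Z),T\big).
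\end{equation}
The inner minimum is $N^2$ times the GW discrepancy with uniform weights. Taking $T=I$ shows that $\GWs\le\DRs$. In this notation, the result that we improve reads as follows.

\begin{theorem}[{\citealp[Theorem 3.2(ii)]{distr}}]\label{thm:source}
If the output model is log-CPD and $P$ is CPD with positive entries, then $\DRs=\GWs$.
\end{theorem}

Its proof follows \citet{maron}: the map $T\mapsto E(P,Q,T)$ is concave on $\DS$, so it is minimized at a permutation.

\section{OT Formulation of Neighbor Embeddings for Arbitrary Inputs}\label{sec:input}

In this section we keep the output models of Theorem~\ref{thm:source} and drop the CPD hypothesis on $P$.

\textbf{A factor two.} We measure how far a symmetric input is from being CPD by the relative error
\[
\eta(P)=\min\big\{\eta\ge0:\ \text{some CPD matrix $R$ satisfies } |R_{ij}-P_{ij}|\le\eta P_{ij}\text{ for all }i,j\big\}.
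\]
The choice $R=0$ gives $\eta(P)\le1$, and the minimum is attained by compactness. In particular $\eta(P)=0$ if and only if $P$ is CPD. A \emph{Birkhoff decomposition} of $T\in\DS$ is a representation of $T$ as a convex combination of permutation matrices with positive weights. One always exists \citep{birkhoff}. Our main result is the following (proof in Appendix~\ref{app:main}).

\begin{theorem}\label{thm:main}
For every log-CPD output model and every symmetric nonnegative input $P$,
\begin{equation}\label{eq:main}
0\ \le\ \DRs-\GWs\ \le\ \min\Big\{\GWs,\ \ \eta(P)\Big(\GWs+\sqrt{2m\,\GWs}\Big)\Big\}.
\end{equation}
In particular $\DRs\le2\,\GWs$. More precisely, let $Z$ and $T\in\DS$ be arbitrary and let $E=E(P,C_Z(Z),T)$. Every Birkhoff decomposition of $T$ contains a permutation $\Pi$ such that
\begin{equation}\label{eq:round}
\KL\big(P\,|\,C_Z(\Pi Z)\big)\ \le\ E+\min\Big\{E,\ \eta(P)\big(E+\sqrt{2mE}\big)\Big\}.
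\end{equation}
\end{theorem}

Theorem~\ref{thm:source} is the case $\eta(P)=0$, and the second bound in \eqref{eq:main} shows that it is stable under perturbations of the input. The first bound does not involve the spectrum of $P$, and it applies to t-SNE affinities and to symmetrized nearest neighbor graphs. Since \eqref{eq:round} assumes no optimality of $(Z,T)$, it also applies to the output of any GW solver.

The idea is to draw $\Pi$ at random with mean $T$. The mean of $\Pi\log(Q)\Pi^\top$, for symmetric $Q$, equals $M+\Delta$, where $M=T\log(Q)T^\top$ and $\Delta$ is PSD. Rounding costs $-\langle P,\Delta\rangle$, which is nonpositive for CPD inputs. For other inputs, we compare $P$ with the reflected matrix $\exp(M-\Delta)$. The Schur product theorem shows that this matrix has no more mass than $Q$, and this bounds the cost of rounding by $E$.

\begin{remark}\label{rem:unbounded}
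No constant factor holds for the KL loss without a hypothesis on the output. Let $P=I$, and let $C_Z(Z)$ be the constant matrix with $e^{-t}$ on the diagonal and $1$ elsewhere. As $t\to\infty$ we have $\DRs=Nt+O(1)$, whereas $T=\one\one^\top/N$ gives $\GWs\le t+O(1)$.
\end{remark}

\textbf{Optimality of the constant.} \citet{vayer} gives examples of GW problems in which no permutation is optimal. We show that a gap can remain after the embedding is optimized, and that it can be as large as Theorem~\ref{thm:main} allows (proof in Appendix~\ref{app:sharp}).

\begin{theorem}\label{thm:sharp}
Let $d\ge1$ and use the scalar normalization. In each of the following cases the output model is log-CPD, and there are an integer $N$ and a symmetric doubly stochastic $P$ with positive entries such that $\DRs>c\,\GWs$:
\begin{enumerate}[label=(\roman*)]
\item $\kappa$ is the Gaussian or the Student kernel, and $1\le c<2-\frac1{d+1}$;
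\item $\kappa(z,z')=\exp\big(-1/\log(1+\|z-z'\|^{-2})\big)$, with $\kappa(z,z)=1$, and $1\le c<2$.
\end{enumerate}
\end{theorem}

By (ii), the constant $2$ is optimal over log-CPD models in every dimension. By (i), it is also the best dimension-free constant for the output models of symmetric SNE and t-SNE. For these two models, the equality of Theorem~\ref{thm:source} is false without a hypothesis on the input, even on the line. The examples can be chosen with $\eta(P)$ arbitrarily small, so the square root term in \eqref{eq:main} cannot be removed.

\textbf{Exact equivalence.} Other models lose nothing at all. To see this, we move the embedded points instead of permuting them (proof in Appendix~\ref{app:exact}).

\begin{theorem}\label{thm:exact}
The equality $\DRs=\GWs$ holds, with no symmetry or definiteness hypothesis on $P$, in the following cases:
\begin{enumerate}[label=(\roman*)]
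\item (softmax models) $\kappa(z,z')=\exp\langle z,z'\rangle$, unnormalized or with the scalar, row or Sinkhorn normalization;
\item (SNEkhorn) $\kappa(z,z')=\exp(-\|z-z'\|^2)$ with the Sinkhorn normalization.
\end{enumerate}
In both cases $\KL(P|C_Z(TZ))\le E(P,C_Z(Z),T)$ for all $Z$ and $T\in\DS$. If $(Z,T)$ attains $\GWs$, then $TZ$ attains $\DRs$ and is a permutation of $Z$.
\end{theorem}

The input of SNEkhorn is doubly stochastic by construction \citep{snekhorn}. Hence SNEkhorn with its Gaussian kernel is a GW projection on every dataset. Theorems~\ref{thm:sharp} and~\ref{thm:exact} also show that the normalization matters. For the Gaussian kernel and doubly stochastic inputs, the relaxation is always exact under the Sinkhorn normalization, and it can lose a factor close to two under the scalar one.

The barycentric map $Z\mapsto TZ$ was already used by \citet[Proposition B.2 and Corollary B.3]{distr}, for spectral methods and for log-concave kernels divided by a \emph{convex} function of $Z$. That condition does not cover the Sinkhorn scaling. It also excludes the normalizer $\sm(K_Z)$ of a Gaussian kernel, which is bounded and non-constant. We use instead the fact that each normalization is a KL projection.

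\section{Beyond Log-CPD Kernels}\label{sec:kernel}

We now drop the definiteness hypothesis on the kernel as well. The embedded points may lie in any set, and we only ask that the kernel be \emph{peaked}: $0<\kappa(z,z')\le\kappa(z,z)$ for all $z,z'$. This holds for every positive non-increasing function of a distance, for instance on a sphere or a hyperbolic space. It rules out the example of Remark~\ref{rem:unbounded}. The results of this section are proved in Appendix~\ref{app:kernel}.

\begin{theorem}\label{thm:general}
Consider a peaked kernel, unnormalized or with the scalar or row normalization. The input $P$ need not be symmetric. Then
\[
\GWs\ \le\ \DRs\ \le\ \frac{3+\sqrt5}{2}\,\GWs .
\]
More precisely, let $Z$ and $T\in\DS$ be arbitrary, and let $Q=C_Z(Z)$ and $E=E(P,Q,T)$. There is an embedding $Y$, whose points are taken from $Z$ with possible repetitions, such that
\begin{equation}\label{eq:general}
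\KL\big(P\,|\,C_Z(Y)\big)\ \le\ E+\min\Big\{\frac{1+\sqrt5}{2}\,E,\ \tr Q\Big\}.
\end{equation}
If $\max_kQ_{kk}\le\min_iP_{ii}$, then $Y$ can be chosen with $\KL(P|C_Z(Y))\le E$.
\end{theorem}

This covers the original SNE, whose input is not symmetric. The last statement gives a criterion for equality that involves only diagonal entries: $\DRs=\GWs$ as soon as one minimizer of \eqref{eq:GW} satisfies $\max_kQ_{kk}\le\min_iP_{ii}$. For the Student kernel, the term $\tr Q$ can be replaced by a quantity that depends on the input alone.

\begin{corollary}\label{cor:tsne}
For the Student kernel on $\R^d$ with the scalar normalization, and every input of mass one,
\[
0\ \le\ \DRs-\GWs\ \le\ \sqrt N\,\|P\|_F .
\]
\end{corollary}

In t-SNE, $P=(W+W^\top)/(2N)$ for a row stochastic matrix $W$. Suppose that each row of $W$ is spread over at least $\nu$ neighbors, in the sense that $\sum_jW_{ij}^2\le1/\nu$. Then $\|P\|_F\le\|W\|_F/N\le(N\nu)^{-1/2}$. The gap is thus at most $\min\{\GWs,\nu^{-1/2}\}$, for all $N$ and $d$.

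\textbf{Related work.} For semi-relaxed GW problems, \citet{clark} and \citet{murray} prove that optimal plans are induced by maps, for metric multidimensional scaling and for other pairwise costs. Their results for distance-based costs use that the cost of a sample against itself is smallest when its two images coincide. The last statement of Theorem~\ref{thm:general} adapts this idea to normalized models. \citet{dufour} obtain an additive rounding error $O(1/N)$ for block models with the squared loss. In these three works the cost of a pair depends only on its two embedded points, which is not so for normalized affinities. Comparisons between couplings and maps for a fixed pair of networks are studied by \citet{memolineedham}, and rounding bounds for norm-based graph distances by \citet{breitung}. We know of no earlier multiplicative bound for the KL loss.

\section{Conclusion}

For the output models of \citet{distr}, removing the CPD hypothesis on the input costs a factor of exactly two in the worst case. It costs nothing for SNEkhorn and softmax models. Two finer constants remain undetermined. For the scalar-normalized Gaussian and Student kernels in a fixed dimension $d$, the worst ratio over symmetric inputs lies between $2-1/(d+1)$ and $2$. For general peaked kernels, it lies between $2$ and $(3+\sqrt5)/2$.

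\appendix
\section{Appendix}

\textbf{Outline of the appendix:}
\begin{itemize}
\item Appendix~\ref{app:prelim} collects two facts used in several proofs.
\item Appendix~\ref{app:input} proves Theorems~\ref{thm:main}, \ref{thm:sharp} and~\ref{thm:exact}.
\item Appendix~\ref{app:kernel} proves Theorem~\ref{thm:general} and Corollary~\ref{cor:tsne}.
\end{itemize}

\section{Preliminary results}\label{app:prelim}

Let $c_P=\sum_{ij}(P_{ij}\log P_{ij}-P_{ij})$. Expanding $L$ and using the marginals of $T\in\DS$ gives
\begin{equation}\label{eq:expand}
E(P,Q,T)=c_P-\langle P,\,T\log(Q)T^\top\rangle+\sm(Q).
\end{equation}
For a permutation matrix $\Pi$ we have $E(P,Q,\Pi)=\KL(P|\Pi Q\Pi^\top)$.

To the unnormalized, scalar, row and Sinkhorn models we associate, in this order, the linear space
\[
\cV=\{0\},\qquad \{c\,\one\one^\top:c\in\R\},\qquad\{a\one^\top:a\in\R^N\},\qquad\{a\one^\top+\one b^\top:a,b\in\R^N\}.
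\]
In each case $\log C_Z(Z)-\log K_Z\in\cV$. Moreover $SUS^\top\in\cV$ whenever $U\in\cV$ and $S\one=\one$. The next lemma is a form of the Pythagorean identity of \citet{csiszar}.

\begin{lemma}\label{lem:proj}
Consider one of these four models and an embedding $Y$. If a positive matrix $A$ satisfies $\log A-\log K_Y\in\cV$, then $\KL(P|C_Z(Y))\le\KL(P|A)$.
\end{lemma}

\begin{proof}
Let $Q=C_Z(Y)$. Since $P$ and $Q$ have the same normalization, $P-Q$ is orthogonal to $\cV$. Since $\log Q-\log A\in\cV$,
\[
\KL(P|A)-\KL(P|Q)-\KL(Q|A)=\langle P-Q,\ \log Q-\log A\rangle=0 .
\]
The claim follows from $\KL(Q|A)\ge0$.
\end{proof}

\section{Proof of results in Section~\ref{sec:input}}\label{app:input}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two classical theorems \citep[Chapter 3]{berg}. The Schur product theorem states that the entrywise product of PSD matrices is PSD. Schoenberg's theorem states that $\exp(M)$ is PSD when $M$ is CPD. They yield the key inequality.

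\begin{lemma}\label{lem:reflect}
Let $G$ be CPD and let $\Pi$ be a random permutation matrix with mean $T$. Set $M=TGT^\top$ and $\Delta=\Ex[\Pi G\Pi^\top]-M$. Then $\Delta$ is PSD, $\Delta\one=0$, and
\begin{equation}\label{eq:reflect}
\sm\big(\exp(M-\Delta)\big)\ \le\ \sm\big(\exp(M)\odot\cosh\Delta\big)\ \le\ \sm(\exp G).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Xi=\Pi-T$. Since $\Ex\,\Xi=0$, we have $\Delta=\Ex[\Xi G\Xi^\top]$. Both $\Pi$ and $T$ are doubly stochastic, so $\Xi\one=\Xi^\top\one=0$. This gives $\Delta\one=0$. It also shows that $\Xi^\top x$ is orthogonal to $\one$ for every $x\in\R^N$. Hence $x^\top\Delta x=\Ex[(\Xi^\top x)^\top G(\Xi^\top x)]\ge0$.

If $x$ is orthogonal to $\one$, so is $T^\top x$. Thus $M$ is CPD and $\exp(M)$ is PSD. The power series of $\sinh$ has nonnegative coefficients, so $\sinh\Delta$ is PSD by the Schur product theorem. The inner product of two PSD matrices is nonnegative, so $\langle\exp M,\sinh\Delta\rangle\ge0$. Since $\exp(\pm\Delta)=\cosh\Delta\pm\sinh\Delta$, we obtain
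\[
\sm\big(\exp(M-\Delta)\big)\le\sm\big(\exp(M)\odot\cosh\Delta\big)\le\sm\big(\exp(M+\Delta)\big).
\]
Finally $M+\Delta=\Ex[\Pi G\Pi^\top]$. Jensen's inequality in each entry bounds the last sum by $\Ex\,\sm(\exp(\Pi G\Pi^\top))=\sm(\exp G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $Z$ and $T$, and let $Q=C_Z(Z)$. View a Birkhoff decomposition of $T$ as the law of a random permutation matrix $\Pi$ with mean $T$. Set $G=\frac12(\log Q+\log Q^\top)$. By \eqref{eq:model},
\[
G=\log K_Z+a\one^\top+\one a^\top\quad\text{with}\quad a=\tfrac12(\log\alpha_Z+\log\beta_Z),
\]
so $G$ is CPD. Moreover
\begin{equation}\label{eq:amgm}
\sm(\exp G)=\sum_{kl}\sqrt{Q_{kl}Q_{lk}}\le\sm(Q).
\end{equation}
Let $M$ and $\Delta$ be as in Lemma~\ref{lem:reflect}. Because $P$ is symmetric, we may replace $\log Q$ by $G$ in \eqref{eq:expand}. Applying this to $T$ and to $\Pi$, and using $C_Z(\Pi Z)=\Pi Q\Pi^\top$, gives
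\begin{equation}\label{eq:cost}
E=c_P-\langle P,M\rangle+\sm(Q),\qquad \Ex\,\KL\big(P|C_Z(\Pi Z)\big)=E-\langle P,\Delta\rangle .
\end{equation}
It remains to bound $-\langle P,\Delta\rangle$. Every positive matrix $A$ with $\sm(A)\le\sm(Q)$ satisfies
\begin{equation}\label{eq:test}
0\le\KL(P|A)=c_P-\langle P,\log A\rangle+\sm(A)\le E-\langle P,\ \log A-M\rangle .
\end{equation}
By \eqref{eq:reflect} and \eqref{eq:amgm}, both $\exp(M-\Delta)$ and $\exp(M)\odot\cosh\Delta$ are admissible choices of $A$.

\emph{First bound.} With $A=\exp(M-\Delta)$, inequality \eqref{eq:test} gives $-\langle P,\Delta\rangle\le E$.

\emph{Second bound.} Let $\lambda_{ij}=\log\cosh\Delta_{ij}\ge0$. With $A=\exp(M)\odot\cosh\Delta$, inequality \eqref{eq:test} gives $\sum_{ij}P_{ij}\lambda_{ij}\le E$. For $x\in\R$ and $\lambda=\log\cosh x$ we have
\[
|x|=\lambda+\log\big(1+\sqrt{1-e^{-2\lambda}}\big)\le\lambda+\sqrt{2\lambda}.
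\]
The Cauchy-Schwarz inequality then yields $\sum_{ij}P_{ij}|\Delta_{ij}|\le E+\sqrt{2mE}$. Let $R$ be a CPD matrix attaining $\eta(P)$. Since $\Delta$ is PSD with $\Delta\one=0$, it is a sum of matrices $xx^\top$ with $x^\top\one=0$. Hence $\langle R,\Delta\rangle\ge0$ and
\[
-\langle P,\Delta\rangle\le\langle R-P,\Delta\rangle\le\eta(P)\sum_{ij}P_{ij}|\Delta_{ij}|\le\eta(P)\big(E+\sqrt{2mE}\big).
\]

By \eqref{eq:cost} and these two bounds, \eqref{eq:round} holds in expectation, and hence for some permutation in the decomposition. Its left-hand side is at least $\DRs$, and its right-hand side is continuous in $E$. Taking a sequence $(Z,T)$ along which $E\to\GWs$ proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

The Gaussian and Student models are log-CPD by Remark~\ref{rem:student}. The function $\log(1+1/s)=\int_0^1(s+t)^{-1}dt$ is a Stieltjes function, and the reciprocal of a nonzero Stieltjes function is a Bernstein function \citep[Theorem 7.3]{schilling}. So the model in (ii) is log-CPD too. All three kernels are translation invariant, equal $1$ on the diagonal, and tend to $0$ as $\|z-z'\|\to\infty$.

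For an integer $n\ge2$, consider the following property as $\varepsilon\to0^+$:
\begin{equation}\label{eq:simplex}
\text{there are } z_1,\dots,z_n\in\R^d \text{ with } \kappa(z_k,z_l)=1-\varepsilon+o(\varepsilon)\text{ for all }k\ne l .
\end{equation}
In case (i) it holds for $n=d+1$, using a regular simplex of suitable size. In case (ii) it holds for every $n$. Indeed, place the points on a line with spacing $e^{-1/(2\varepsilon)}$, so that $\log(1+\|z_k-z_l\|^{-2})=1/\varepsilon+O(1)$ for $k\neq l$. It therefore suffices to prove the theorem under \eqref{eq:simplex} for $1\le c<2-1/n$.

\textbf{The input.} Let $r=n-1$, and fix an integer $\ell$ with $\frac{\ell}{\ell+1}(2-\frac1n)>c$. For small $\varepsilon>0$, define two $n\times n$ matrices by
\[
B_{ii}=p:=1-(2r+1)\varepsilon,\quad B_{ij}=1-r\varepsilon,\qquad\quad B'_{ii}=1,\quad B'_{ij}=1-\frac{n^2}{r}\,\varepsilon\qquad(i\ne j).
\]
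All their rows sum to $n-n^2\varepsilon$. Let $P$ be block diagonal with one block $B$ and $\ell$ blocks $B'$. Below, $n$ and $\ell$ are fixed and $\varepsilon\to0$. We use that $L(u,v)=\frac12(u-v)^2+O(\varepsilon^3)$ when $u,v=1+O(\varepsilon)$.

\textbf{Lower bound on $\DRs$.} For every embedding, the diagonal entries of $C_Z(Z)$ share a common value $q$. Keeping only the diagonal terms of the loss gives
\begin{equation}\label{eq:lower}
\DRs\ \ge\ b:=n\min_{q>0}\big[L(p,q)+\ell\,L(1,q)\big]=\frac{\ell}{\ell+1}\,n(2r+1)^2\,\frac{\varepsilon^2}{2}+O(\varepsilon^3),
\end{equation}
where the minimum is attained at $q=(p+\ell)/(\ell+1)$.

\textbf{Upper bound on $\GWs$.} By \eqref{eq:expand}, $E(P,\gamma K_Z,T)$ equals $-m\log\gamma+\gamma\sm(K_Z)$ up to terms independent of $\gamma>0$. This is minimal at $\gamma=m/\sm(K_Z)$. So for every input, every $Z$ and every $T\in\DS$,
\begin{equation}\label{eq:upper}
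\GWs\le E(P,C_Z(Z),T)\le E(P,K_Z,T).
\end{equation}
Using \eqref{eq:simplex}, embed the first block with off-diagonal kernel values $1-n\varepsilon+o(\varepsilon)$. Embed each other block with off-diagonal values $1-n^2\varepsilon/r+o(\varepsilon)$. Translate the blocks so far apart that all kernel values between blocks are at most $\varepsilon^3$. Let $T$ be block diagonal, equal to $\one\one^\top/n$ on the first block and to the identity on the others.

Pairs $(i,j)$ in different blocks contribute $O(\varepsilon^3)$ to $E(P,K_Z,T)$, because $L(0,v)=v$. Each block $B'$ contributes $o(\varepsilon^2)$. The first block contributes $n^{-2}\sum_{ijkl}L(B_{ij},[K_Z]_{kl})$, whose terms fall into four groups:
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $i=j,\ k=l$ & $i=j,\ k\ne l$ & $i\ne j,\ k=l$ & $i\ne j,\ k\ne l$\\
\midrule
number of terms divided by $n^2$ & $1$ & $r$ & $r$ & $r^2$\\
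limit of $|B_{ij}-[K_Z]_{kl}|/\varepsilon$ & $2r+1$ & $r$ & $r$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Therefore
\[
E(P,K_Z,T)=\big[(2r+1)^2+2r^3+r^2\big]\frac{\varepsilon^2}{2}+o(\varepsilon^2)=(2r+1)\,n^2\,\frac{\varepsilon^2}{2}+o(\varepsilon^2).
\]
By \eqref{eq:lower}, the ratio $b/E(P,K_Z,T)$ tends to $\frac{\ell}{\ell+1}\cdot\frac{2n-1}{n}>c$. Fix $\varepsilon$ small enough that $b>c\,E(P,K_Z,T)$.

\textbf{Positivity and normalization.} Replace the zero entries of $P$ by a small $\tau\in(0,1)$. The row sums remain equal. The bound $\DRs\ge b$ is unchanged, since it uses only the diagonal of $P$. As $E(P,K_Z,T)$ is continuous in $P$, \eqref{eq:upper} gives $\DRs>c\,\GWs$ for small $\tau$. Dividing $P$ by its common row sum makes it doubly stochastic and divides $\DRs$ and $\GWs$ by the same number. \qed

Before this last rescaling, $P$ is within relative error $O(\varepsilon)$ of the PSD matrix with entries $1$ inside the blocks and $\tau$ outside. Thus $\eta(P)=O(\varepsilon)$, as claimed after Theorem~\ref{thm:sharp}.

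\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Let $\theta=1$ in case (i) and $\theta=2$ in case (ii). For every embedding $Z$,
\begin{equation}\label{eq:gram}
\log K_Z-\theta ZZ^\top\in\cV .
\end{equation}
Indeed, this matrix is zero in case (i). In case (ii) its entries are $-\|z_i\|^2-\|z_j\|^2$, so it belongs to the space $\cV$ of the Sinkhorn model.

Fix $Z$ and $T\in\DS$. Set $Q=C_Z(Z)$, $Y=TZ$ and $A=\exp(T\log(Q)T^\top)$. By \eqref{eq:gram}, $\log Q=\theta ZZ^\top+U$ for some $U\in\cV$. Hence $\log A=\theta YY^\top+TUT^\top$. Applying \eqref{eq:gram} to $Y$ shows that $\log A-\log K_Y\in\cV$, so Lemma~\ref{lem:proj} applies. The weighted AM-GM inequality gives $A\le TQT^\top$ entrywise, so $\sm(A)\le\sm(TQT^\top)=\sm(Q)$. Using \eqref{eq:expand},
\begin{equation}\label{eq:chain}
\DRs\le\KL(P|C_Z(Y))\le\KL(P|A)=E(P,Q,T)-\big(\sm(Q)-\sm(A)\big)\le E(P,Q,T).
\end{equation}
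Taking the infimum over $(Z,T)$ gives $\DRs\le\GWs$, and hence equality.

Suppose now that $(Z,T)$ attains $\GWs$. All the inequalities in \eqref{eq:chain} are then equalities. So $Y$ attains $\DRs$, and $A=TQT^\top$. Fix $i$ and let $J=\{k:T_{ik}>0\}$. Equality in AM-GM at the entry $(i,i)$ forces $Q$ to be constant on $J\times J$. For $k,l\in J$ we deduce
\[
\theta\|z_k-z_l\|^2=\log Q_{kk}+\log Q_{ll}-\log Q_{kl}-\log Q_{lk}=0 .
\]
So all the points $z_k$ with $k\in J$ equal their barycenter $y_i$. Consequently $\Pi Z=Y$ for every $\Pi$ in a Birkhoff decomposition of $T$. \qed

\section{Proof of results in Section~\ref{sec:kernel}}\label{app:kernel}

\subsection{Proof of Theorem~\ref{thm:general}}

The KL loss satisfies no triangle inequality, but the following one-sided substitute is enough.

\begin{lemma}\label{lem:three}
If $p\ge0$ and $0<h\le q$, then $L(p,q)-L(p,h)\le L(h,q)+2\sqrt{L(p,h)\,L(h,q)}$.
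\end{lemma}

\begin{proof}
Let $u=\log(q/h)\ge0$. Direct expansion gives $L(p,q)-L(p,h)=L(h,q)+(h-p)u$. If $p\ge h$, the last term is nonpositive. Suppose that $p<h$. The function $L(\cdot,h)$ vanishes at $h$ together with its derivative, and its second derivative is at least $1/h$ on $(0,h]$. Hence $L(p,h)\ge(h-p)^2/(2h)$. Also $L(h,q)=h(e^u-1-u)\ge hu^2/2$. Multiplying these bounds gives $(h-p)u\le2\sqrt{L(p,h)L(h,q)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
In the three models considered, each row of $Q$ is a multiple of the same row of $K_Z$. Since the kernel is peaked, $Q_{kl}\le Q_{kk}$ for all $k,l$. The geometric means
\[
H_{kj}=\exp\Big(\sum_lT_{jl}\log Q_{kl}\Big)
\]
therefore satisfy $0<H_{kj}\le Q_{kk}$. For every $p\ge0$,
\begin{equation}\label{eq:bias}
\sum_lT_{jl}L(p,Q_{kl})=L(p,H_{kj})+\sum_lT_{jl}L(H_{kj},Q_{kl}),
\end{equation}
because both sides equal $L(p,H_{kj})+\sum_lT_{jl}Q_{kl}-H_{kj}$.

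\emph{Lower bound on $E$.} Apply \eqref{eq:bias} with $p=P_{ij}$, multiply by $T_{ik}$ and sum over $i,j,k$. Since $\sum_iT_{ik}=1$,
\[
E=\sum_{ijk}T_{ik}L(P_{ij},H_{kj})+\sum_{jkl}T_{jl}L(H_{kj},Q_{kl}).
\]
All terms are nonnegative. Keeping those with $j=i$ in the first sum and those with $l=k$ in the second gives
\begin{equation}\label{eq:xy}
E\ge E_1+E_2,\qquad E_1=\sum_{ik}T_{ik}L(P_{ii},H_{ki}),\qquad E_2=\sum_{ik}T_{ik}L(H_{ki},Q_{kk}).
\end{equation}

\emph{Independent rounding.} Draw $\sigma(1),\dots,\sigma(N)$ independently with $\Pr(\sigma(i)=k)=T_{ik}$, and set $y_i=z_{\sigma(i)}$. Let $S$ be the matrix with $S_{ik}=1$ if $k=\sigma(i)$ and $S_{ik}=0$ otherwise. The matrix $A=SQS^\top$ has entries $Q_{\sigma(i)\sigma(j)}$, and
\[
\log A-\log K_Y=S(\log Q-\log K_Z)S^\top\in\cV .
\]
By Lemma~\ref{lem:proj}, $\KL(P|C_Z(Y))\le\sum_{ij}L(P_{ij},Q_{\sigma(i)\sigma(j)})$. For $i\ne j$, the expectation of the $(i,j)$ term is $\sum_{kl}T_{ik}T_{jl}L(P_{ij},Q_{kl})$, which is the contribution of $(i,j)$ to $E$. Therefore
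\[
\Ex\,\KL(P|C_Z(Y))\le E+\sum_{ik}T_{ik}\Big[L(P_{ii},Q_{kk})-\sum_lT_{il}L(P_{ii},Q_{kl})\Big]\le E+\delta,
\]
where the last step uses \eqref{eq:bias} and
\[
\delta=\sum_{ik}T_{ik}\big[L(P_{ii},Q_{kk})-L(P_{ii},H_{ki})\big].
\]
Some realization of $Y$ thus has loss at most $E+\delta$.

\emph{Bounds on $\delta$.} Let $\varphi=(1+\sqrt5)/2$, so that $1+\varphi^{-1}=\varphi$. Lemma~\ref{lem:three}, the Cauchy-Schwarz inequality and \eqref{eq:xy} give
\[
\delta\le E_2+2\sqrt{E_1E_2}\le E_2+\varphi E_1+\varphi^{-1}E_2=\varphi(E_1+E_2)\le\varphi E .
\]
Next, for $h\le q$ we have $L(p,q)-L(p,h)=q-h-p\log(q/h)\le q$. Hence $\delta\le\sum_{ik}T_{ik}Q_{kk}=\tr Q$. This proves \eqref{eq:general}, and taking the infimum over $(Z,T)$ gives $\DRs\le(1+\varphi)\GWs$. Finally, $L(p,\cdot)$ is non-increasing on $(0,p]$. If $Q_{kk}\le P_{ii}$ for all $i,k$, it follows that $\delta\le0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tsne}}

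Fix $Z$ and $T\in\DS$. We show that $Z$ can be shrunk, without increasing the relaxed loss, until the trace of its affinity is at most $\sqrt N\|P\|_F$. Let $P'=T^\top PT$. This matrix has mass one. Since $T$ is a convex combination of orthogonal matrices, $\|P'\|_F\le\|P\|_F$. For $t\in[0,1]$, define
\[
[K_t]_{kl}=\frac1{1+t\|z_k-z_l\|^2},\qquad s_t=\sm(K_t),\qquad Q_t=\frac{K_t}{s_t}=C_Z(\sqrt t\,Z).
\]
By \eqref{eq:expand}, the function $f(t)=E(P,Q_t,T)$ equals $c_P+1-\langle P',\log K_t\rangle+\log s_t$. Each entry of $K_t$ satisfies $t\,\partial_t[K_t]_{kl}=-[K_t]_{kl}(1-[K_t]_{kl})$. Since $P'$ and $Q_t$ both have mass one,
\begin{equation}\label{eq:deriv}
t f'(t)=\langle P'-Q_t,\ \one\one^\top-K_t\rangle=s_t\langle Q_t-P',Q_t\rangle\ge s_t\|Q_t\|_F\big(\|Q_t\|_F-\|P'\|_F\big).
\end{equation}
The matrix $Q_0$ has constant entries, so it has the smallest Frobenius norm among matrices of mass one. Hence there is a largest $t_0\in[0,1]$ with $\|Q_{t_0}\|_F\le\|P'\|_F$. By \eqref{eq:deriv}, $f'>0$ on $(t_0,1]$, so $f(t_0)\le f(1)$. Moreover $\tr Q_{t_0}\le\sqrt N\|Q_{t_0}\|_F\le\sqrt N\|P\|_F$. Applying \eqref{eq:general} to $(\sqrt{t_0}\,Z,T)$ gives
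\[
\DRs\le f(t_0)+\tr Q_{t_0}\le E(P,C_Z(Z),T)+\sqrt N\|P\|_F .
\]
Taking the infimum over $(Z,T)$ completes the proof. \qed

\end{document}
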